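\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\h}{\mathscr H}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\Id}{\boldsymbol I}
\newcommand{\one}{\mathbf 1}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Minimax Kernel Two-Sample Tests\\ for All Error Probabilities and Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hagrass, Sriperumbudur and Li showed that a spectral regularized kernel two-sample test attains the minimax separation in Hellinger distance under a source condition. Their theorem concerns samples of comparable size and is sharp only when the level $\alpha$ and the Type-II error $\delta$ are held fixed. We determine the minimax separation, in the worst case over bounded kernels, as a joint function of $\alpha$, $\delta$ and the two sample sizes $N\ge M$, up to a constant that depends on none of the four. The result covers every source exponent, under polynomial or exponential eigenvalue decay. First, the error probabilities enter only through $t=\log(1/\min(\alpha,\delta))$. In the smoothness range of the earlier theorem, the rate $M^{-r}$ becomes $(\sqrt t/M)^r+t/M$, whereas the earlier bound grows polynomially in $1/\delta$. Second, for rough alternatives the smaller sample does not determine the rate, and we find the exact trade-off between $N$ and $M$. Third, an adaptive test of finite-sample level $\alpha$ only replaces $t$ by $t+\log\log M$. This cost is unavoidable, which closes a gap of $\sqrt{\log\log M}$ left by earlier tests.
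\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent samples from unknown laws $P$ and $Q$ on a general domain $\X$, with $N\ge M$. We wish to decide whether $P=Q$, with Type-I error at most $\alpha$ and Type-II error at most $\delta$. How far apart $P$ and $Q$ must be depends on all four of $N,M,\alpha,\delta$. This paper determines that dependence for alternatives whose smoothness is measured by a reproducing kernel.

The standard kernel method is the maximum mean discrepancy (MMD) test of \citet{Gretton}, which compares the means of the two samples in a reproducing kernel Hilbert space. \citet{Harchaoui} proposed to weight this comparison by a regularized inverse covariance, and \citet{Bala} proved that a weighting of this kind is minimax optimal for goodness-of-fit. The two-sample theory is due to \citet{HSL}, and we work in their framework. Put $R=(P+Q)/2$ and $u=dP/dR-1$, so that $|u|\le1$. The squared norm $\|u\|^2$ in $L^2(R)$ is within a factor of two of the squared Hellinger distance. Let $\T$ be the centered integral operator of a kernel $K$ on $L^2(R)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $\theta,B>0$ and a nonincreasing envelope $L:\mathbb N\to(0,1]$, the alternatives are
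\begin{equation}\label{eq:class}
\PP_{\theta,\Delta}=\big\{(P,Q):\ \lambda_i\le L(i)\ \forall i,\ \ u\in\mathrm{Ran}(\T^\theta),\ \ \|\T^{-\theta}u\|\le B,\ \ \|u\|^2\ge\Delta\big\}.
\end{equation}
Let $\Delta^*(K)$ be the infimum of those $\Delta$ for which some test has level $\alpha$ whenever $P=Q$ and Type-II error at most $\delta$ on $\PP_{\theta,\Delta}$. Let $\Delta^*$ be its supremum over domains and kernels with $K(x,x)\le1$.

For $L(i)=i^{-\beta}$, $N\asymp M$ and $\theta>\frac12-\frac1{4\beta}$, \citet[Theorem 4.7, Corollary 4.8]{HSL} prove that their permutation test succeeds at separation
\begin{equation}\label{eq:old}
\delta^{-2}\log^2(1/\alpha)\,M^{-\frac{4\theta\beta}{4\theta\beta+1}}.
\end{equation}
They show that the power of $M$ is optimal for $\theta\ge\frac12$. For smaller $\theta$ than \eqref{eq:old} allows, their rate is $(\log M/M)^{2\theta}$, unless the eigenfunctions are uniformly bounded. They note that for unbalanced samples their analysis would give a rate in $\min(N,M)$, and that their adaptive test loses $\log\log M$ where $\sqrt{\log\log M}$ is expected.

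Later work has extended the method to random features \citep{MS}, to Sobolev alternatives \citep{HS26}, and to separation in $L^2$ of a reference measure \citep{LY26}. Optimality in these papers is again for fixed $\alpha$ and $\delta$. The last two assume $N\asymp M$, and their adaptive tests also lose $\log\log M$. \citet{Wei} obtain limit laws for the unregularized MMD with unequal sample sizes. The closest result that is sharp in the error probabilities concerns total variation on a finite alphabet \citep{DGKPP}. In that setting the benefit of one larger sample is also understood \citep{BV,DK}. Those tests are built from the counts of individual symbols, which a general kernel does not provide.

\subsection*{Contributions}
Throughout, $\alpha,\delta\in(0,\frac14]$ and $t=\lceil\log(1/\min(\alpha,\delta))\rceil$.

\emph{(i)} For $L(i)=i^{-\beta}$ and every $\theta>0$, Theorem~\ref{thm:poly} shows that $\Delta^*\asymp\min\{1,\Psi(t)\}$, uniformly in $N,M,\alpha,\delta$, where
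\begin{equation}\label{eq:Psi}
\Psi(t)=\frac tM+\Big(\frac{\sqrt t}{M}\Big)^{\frac{4\theta\beta}{4\theta\beta+1}}
+\min\bigg\{\Big(\frac{\sqrt t}{MN^{1-\frac1{2\beta}}}\Big)^{\frac{2\theta}{2\theta+1}},\
\Big(\frac{\sqrt t}{MN^{\beta-\frac12}}\Big)^{\frac{2\theta}{2\theta\beta+\theta+1}}\bigg\}.
\end{equation}
Theorem~\ref{thm:exp} gives the corresponding formula for exponential decay. The lower bounds hold even when only one of $\alpha,\delta$ is small.

\emph{(ii)} Section~\ref{sec:test} constructs a test that attains these bounds. It regularizes with the larger sample alone, and its analysis does not need the empirical covariance to be close to the true one.

\emph{(iii)} Section~\ref{sec:adapt} shows that not knowing $\theta$, $\beta$ and $B$ replaces $t$ by $t+\log\log M$, and that no adaptive test can do better. A choice among finitely many kernels adds only the logarithm of their number to $t$.

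\section{Definitions \& Notation}

We write $\mu f=\int f\,d\mu$. Norms of $u$ and of its spectral transforms are taken in $L^2(R)$. Other unmarked norms are those of the ambient Hilbert space, and $\|\cdot\|_{\hs}$ is the Hilbert--Schmidt norm. Unless stated otherwise, the constants hidden in $\lesssim$ and $\asymp$ depend only on $\theta,\beta,B$. The following assumption is in force throughout.

\medskip\noindent
$(A_0)$\quad $\X$ is second countable, and $K$ is a continuous kernel on $\X$ with $K(x,x)\le1$.
\medskip

The reproducing kernel Hilbert space $\h$ of $K$ is then separable. With $\mathfrak If=f-Rf\in L^2(R)$ for $f\in\h$, we have $\T=\mathfrak I\mathfrak I^*$. The covariance operator $\Sigma_R=\mathfrak I^*\mathfrak I$ has the same nonzero eigenvalues, and $\sum_i\lambda_i\le1$. We denote by $u_\lambda$ the projection of $u$ onto the eigenspaces of $\T$ with eigenvalue at least $\lambda$. Constant factors in the bounds on $K$ and $\lambda_i$ can be absorbed into $B$ by rescaling $K$.

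We use the feature map $\phi(x)=(K(\cdot,x),1)\in\h\oplus\R$, for which $\|\phi\|^2\le2$. For $f\in\h\oplus\R$ we write $f(x)=\ip f{\phi(x)}$.

\section{Minimax separation boundary}

We begin with lower bounds for a general envelope. They all hold for one fixed kernel.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K$ be the linear kernel on the closed unit ball of $\ell^2$. There is $c=c(\theta,B)>0$ such that the following hold, with $k$ an integer.
\begin{itemize}
\item[(i)] $\Delta^*(K)\ge cL(2)^{2\theta}\min\{1,t/M\}$.
\item[(ii)] If $k\ge16t$, then $\Delta^*(K)\ge c\min\{\sqrt{kt}/M,\ (L(k)\wedge k^{-1})^{2\theta}\}$.
\item[(iii)] If $104t\le k\le N$ and $\tau=L(k)\wedge N^{-1}$, then
\[
\Delta^*(K)\ge c\min\Big\{\frac kN,\ \tau^{2\theta},\ \Big(\frac{\tau\sqrt{kt}}M\Big)^{\frac{2\theta}{2\theta+1}}\Big\}.
\]
\end{itemize}
\end{theorem}

Parts (i) and (ii) would hold even if $P$ were known. Part (iii) is the cost of learning the covariance from $N$ observations. The test of Section~\ref{sec:test} shows that there is no further obstruction, and this gives our main results.

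\begin{theorem}[Polynomial decay]\label{thm:poly}
Let $L(i)=i^{-\beta}$ with $\beta>1$, and let $\theta,B>0$. For all $N\ge M\ge1$ and $\alpha,\delta\in(0,\frac14]$,
\[
\Delta^*\asymp\min\{1,\Psi(t)\},
\]
with $\Psi$ as in \eqref{eq:Psi}.
\end{theorem}

\begin{theorem}[Exponential decay]\label{thm:exp}
Let $L(i)=e^{-\beta i}$ with $\beta>0$, and let $\theta,B>0$. For all $N\ge M\ge1$ and $\alpha,\delta\in(0,\frac14]$,
\[
\Delta^*\asymp\min\{1,\Psi_{\exp}(t)\},\qquad
\Psi_{\exp}(t)=\frac{t+\sqrt{t\log M}}M+\one\{\theta<\tfrac12\}\frac{\log M}N .
\]
\end{theorem}

\begin{remark}
(i) If $\theta\ge\frac12-\frac1{4\beta}$, the last term of \eqref{eq:Psi} is at most the second. So \eqref{eq:old} is replaced by the sharp bound $(\sqrt t/M)^{4\theta\beta/(4\theta\beta+1)}+t/M$. In other words, the best value of $\log(1/\text{error})$ at a small detectable separation $\Delta$ is of order $\min\{M\Delta,(M\Delta^{1+1/(4\theta\beta)})^2\}$. A majority vote of fixed-error tests on subsamples guarantees only $M\Delta^{1+1/(4\theta\beta)}$.

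(ii) For smaller $\theta$, the last term of \eqref{eq:Psi} exceeds the second until
\[
N=(M/\sqrt t)^{2\min\{\beta,\,1+2\theta\beta\}/(4\theta\beta+1)}.
\]
For example, let $\beta=2$ and $\theta=\frac18$, with fixed errors. Then $\Delta^*\asymp M^{-2/13}N^{-3/13}$ for $M\le N\le M^{3/2}$, and $\Delta^*\asymp M^{-1/2}$ for larger $N$.

(iii) The lower bound in Theorem~\ref{thm:poly} persists if one also requires $\lambda_i\gtrsim i^{-\beta}$. See the end of Section~\ref{sec:prooflower}.
\end{remark}

\section{A regularized test for all error probabilities}\label{sec:test}

Three difficulties arise. A quadratic statistic of whitened features may have heavy tails. The empirical covariance may be inaccurate at the regularization level that we need. Finally, features whitened with the sample from $P$ need not be well behaved under $Q$. We deal with the first by using only signs of inner products of block sums, and with the second by whitening twice. For the third, two auxiliary statistics detect bad behavior under $Q$, which is itself evidence that $P\neq Q$.

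\subsection{Test statistics}

The test has parameters $(k,\tau,t)$, where $k\ge t\ge1$ are integers and $\tau>0$. Let $C_0\ge2400$ be an absolute integer, fixed in Section~\ref{sec:proofpower}, and set
\[
s=6t,\quad \gamma=2N\tau,\quad \ell=\min\Big\{1,\frac MN\sqrt{\frac ks}\Big\},\quad J=C_0t,\quad m=\Big\lfloor \frac M4\Big\rfloor,\quad q=\Big\lfloor\frac m{201J}\Big\rfloor .
\]
From the first half of the $X$'s, called the \emph{whitening sample}, form $4t$ disjoint blocks of size $\lfloor N/(8t)\rfloor$. A \emph{selection} is a pair $(I,I')$, where $I$ is a union of $t$ of the first $2t$ blocks and $I'$ is a union of $t$ of the other $2t$. There are at most $16^t\le e^{3t}$ selections. If $N\ge8t$, then $n:=|I|=|I'|$ lies in $[N/16,N/8]$. For each selection define
\begin{gather*}
S_0=\gamma\Id+\sum_{i\in I}\phi(X_i)\otimes\phi(X_i),\qquad b(x)=\ip{\phi(x)}{S_0^{-1}\phi(x)},\qquad E=\{b>\ell\},\\
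\xi=\one_{E^c}\,S_0^{-1/2}\phi,\qquad S_1=\Id+\sum_{i\in I'}\xi(X_i)\otimes\xi(X_i),\qquad \psi=S_1^{-1/2}\xi .
\end{gather*}
Here $b$ is a ridge leverage score \citep{AM}. Whitening with the larger sample plays the role that flattening plays in \citet{DK}.

The \emph{evaluation sample} consists of $2m$ unused $X$'s, relabeled $X'=(X'_1,\dots,X'_{2m})$, and of $Y=(Y_1,\dots,Y_{2m})$. Since $\|\psi\|^2\le\ell$, the weight
\[
w(x,y)=\frac{sN^2}{kM^2}\ip{\psi(x)}{\psi(y)}^2
\]
lies in $[0,1]$. For $x\in\X^{2m}$ define the count $F_1(x)=\sum_{i\le m}\one_E(x_i)$ and the maximum flow
\begin{equation}\label{eq:flow}
F_2(x)=\max\Big\{\sum_{i,j\le m}\pi_{ij}:\ 0\le\pi_{ij}\le w(x_i,x_{m+j}),\ \sum_j\pi_{ij}\le1,\ \sum_i\pi_{ij}\le1\Big\}.
\end{equation}
Finally, let $Z_j=\sum_{(j-1)q<i\le jq}(\psi(X'_i)-\psi(Y_i))$ for $1\le j\le201J$. The test rejects if, for some selection, one of the following holds.
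\begin{itemize}
\item[(T1)] $F_r(Y)>3F_r(X')+48s$ for $r=1$ or $r=2$.
\item[(T2)] Some $g\in\mathrm{span}(Z_1,\dots,Z_J)$ has $\ip g{Z_j}>0$ for at least $140J$ of the $200J$ indices $j>J$.
\end{itemize}
Rule (T2) combines the block majorities of \citet{LM} with the idea of evaluating on one part of the data a direction learned on another \citep{SKR}. Searching a whole span of dimension $O(t)$, and not a single direction, is what makes the Type-II error exponentially small.

\subsection{Level and power}

In the next two theorems $C$ is a sufficiently large absolute constant, and $N\ge M\ge Ct$.

\begin{theorem}[Critical region]\label{thm:level}
If $P=Q$, the test rejects with probability at most $e^{-t}$.
\end{theorem}

\begin{theorem}[Separation boundary]\label{thm:power}
Suppose that $\sum_{i>k}\lambda_i\le k\tau$, that $\|u-u_\lambda\|\le\|u\|/4$ for some $\lambda>0$, and that
\begin{equation}\label{eq:cond}
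\|u\|^2\ge C\Big[\Big(1+\frac\tau\lambda\Big)\frac{\sqrt{kt}}M+\frac kN\one\{N\tau<1\}\Big].
\end{equation}
Then the test rejects with probability at least $1-e^{-t}$.
\end{theorem}

If $\|\T^{-\theta}u\|\le B$, then $\|u-u_\lambda\|\le B\lambda^\theta$, so we may take $\lambda=(\|u\|/(4B))^{1/\theta}$. Condition \eqref{eq:cond} is then implied by
\begin{equation}\label{eq:cond2}
\|u\|^2\ge C_{\theta,B}\Big[\frac{\sqrt{kt}}M+\Big(\frac{\tau\sqrt{kt}}M\Big)^{\frac{2\theta}{2\theta+1}}+\frac kN\one\{N\tau<1\}\Big].
\end{equation}

\subsection{Adaptation and choice of kernel}\label{sec:adapt}

Let $\mathcal K$ be a countable family of kernels satisfying $(A_0)$, with weights $\omega_K>0$ whose sum is at most one. A single kernel has $\omega_K=1$. For $K\in\mathcal K$ and integers $i,j\ge0$, put
\[
t_{Kij}=t+\big\lceil\log\big((i+2)^2(j+2)^2/\omega_K\big)\big\rceil .
\]
The \emph{adaptive test} runs the test above with kernel $K$ and parameters $(2^i\vee t_{Kij},\,2^{-j},\,t_{Kij})$, for each of the finitely many triples with $Ct_{Kij}\le M$. It rejects if one of them does.

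\begin{theorem}[Separation boundary--adaptation]\label{thm:adapt}
(i) The adaptive test has level $\alpha$. For every $K\in\mathcal K$ and all $\theta,\beta,B$, its Type-II error on $\PP_{\theta,\Delta}$ is at most $\delta$ if
\[
\Delta\ge C_{\theta,\beta,B}\,\Psi(t'),\qquad t'=t+\lceil\log(1/\omega_K)+\log\log(3M)\rceil .
\]
This is for polynomial decay. For exponential decay the same holds with $\Psi_{\exp}$.

(ii) Let $L(i)=i^{-\beta}$, and let $K$ be as in Theorem~\ref{thm:lower}. There is $c>0$ such that, for $M$ large and $t\le M$, no test of level $\alpha$ has Type-II error at most $\delta$ on $\PP_{\theta,\,c\Psi(t+\log\log M)}$ for all $\theta\in[\frac12,1]$ simultaneously.
\end{theorem}

For fixed errors and $\theta\ge\frac12-\frac1{4\beta}$, part (i) gives the rate $(\sqrt{\log\log M}/M)^{4\theta\beta/(4\theta\beta+1)}$. \citet[Section 4.4]{HSL} point out that this order is necessary, and suggest attaining it with an asymptotic threshold. Here it is attained at finite-sample level.

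\section{Discussion}

Theorems~\ref{thm:poly} and \ref{thm:exp} give the minimax separation over \eqref{eq:class} with no logarithmic gap in any of $N,M,1/\alpha,1/\delta$. The results have three limitations. (i) The upper bounds hold for every kernel, but the lower bounds are for the worst case, so a particular kernel may be easier. (ii) For $\theta<\frac12$, uniformly bounded eigenfunctions can permit faster rates \citep{HSL}. We do not determine the dependence on $N,M,\alpha,\delta$ over that subclass. (iii) The test is not meant for practice. It needs only Gram matrices and linear programs, but it enumerates selections and subsets of blocks, at a total cost of $e^{O(t)}\mathrm{poly}(N)$ with large constants.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

\emph{Reduction.} Let $\Pb_0$ be the law of the data under a null pair. Let $\Pb_1$ be their law under a prior that gives mass at least $1-e^{-t}\ge1-\delta$ to $\PP_{\theta,\Delta}$. A test with errors $\alpha,\delta$ has rejection probabilities $p_0\le\alpha$ and $p_1\ge1-2\delta$. By data processing,
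\[
\mathcal D:=\KL(\Pb_1\|\Pb_0)+\KL(\Pb_0\|\Pb_1)\ge(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge\frac14\log\frac3{16\alpha\delta}>\frac t{10}.
\]
So $\mathcal D\le t/10$ implies $\Delta^*(K)\ge\Delta$.

\emph{Cells.} Take orthogonal finite-dimensional subspaces $H_1,\dots,H_T$ of $\ell^2$, called cells, with sum $H$. For $p\le\frac12$ and laws $P_j,Q_j$ on $H_j\setminus\{0\}$, let
\[
P=(1-p)\delta_0+\frac pT\sum_jP_j,\qquad Q=(1-p)\delta_0+\frac pT\sum_jQ_j .
\]
Suppose that $R[x\otimes x]$, which is block diagonal, has spectrum in $[\underline\lambda,\overline\lambda]$ on $H$. Suppose also that $u$ is linear on the support of each $P_j+Q_j$. By Cauchy--Schwarz, $(R\ip hx)^2\le p\,R\ip hx^2$, so $\Sigma_R$ has spectrum in $[\underline\lambda/2,\overline\lambda]$ on $H$. Since $Ru=0$, we have $u=\mathfrak Ih$ for some $h\in H$. Hence
\begin{equation}\label{eq:member}
\overline\lambda\le L(\dim H)\quad\text{and}\quad\Delta\le\|u\|^2\le B^2(\underline\lambda/2)^{2\theta}\quad\Longrightarrow\quad(P,Q)\in\PP_{\theta,\Delta}.
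\end{equation}

In parts (ii) and (iii) we take $T\ge8t$. Under $\Pb_0$ all cells are \emph{inactive}, meaning that $P_j=Q_j$ is a fixed law. Under the prior, each cell independently is inactive or \emph{active} with probability $\frac12$, and an active cell draws its own random pair $(P_j,Q_j)$. By Hoeffding's inequality, at least $T/4$ cells are active with probability at least $1-e^{-T/8}\ge1-e^{-t}$.

The assignment of observations to cells has the same law under $\Pb_0$ and $\Pb_1$, and given this assignment the cells are independent. Consider a cell that holds $n_1$ of the $X$'s and $n_2$ of the $Y$'s. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of its observations when it is inactive and active, and let $\mathsf k=\KL(\mathbb Q_1\|\mathbb Q_0)$. Put $\bar{\mathbb Q}=(\mathbb Q_0+\mathbb Q_1)/2$. Convexity gives $\KL(\bar{\mathbb Q}\|\mathbb Q_0)\le\mathsf k/2$. Comparing second derivatives shows that $\frac{x-1}2-\log\frac{1+x}2\le x\log x-x+1$ for $x\ge0$, which gives $\KL(\mathbb Q_0\|\bar{\mathbb Q})\le\mathsf k$. Therefore
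\begin{equation}\label{eq:tensor}
\mathcal D\le\tfrac32\,T\,\E\mathsf k,
\end{equation}
where the expectation is over $(n_1,n_2)$.

\medskip\noindent\emph{Part (ii).} We use paired perturbations, as in \citet{Paninski}. Let $T=\lfloor k/2\rfloor$, $p=\frac12$ and $\sigma^2=T(L(k)\wedge k^{-1})\le1$. Each cell is a plane, and $P_j$ is uniform on two orthogonal vectors of length $\sigma$. In an active cell, $Q_j$ gives them masses $(1\pm a)/2$ in random order, where $a\le\frac12$. Then $\overline\lambda\le L(k)$ and $\underline\lambda\gtrsim L(k)\wedge k^{-1}$. If at least $T/4$ cells are active, then $\|u\|^2\asymp a^2$.

The second moment of $d\mathbb Q_1/d\mathbb Q_0$ is $\frac12[(1+a^2)^{n_2}+(1-a^2)^{n_2}]\le e^{n_2(n_2-1)a^4/2}$, and $\mathsf k$ is at most its logarithm. Since $\E n_2(n_2-1)\le(M/T)^2$, \eqref{eq:tensor} gives $\mathcal D\lesssim M^2a^4/k$. Take $a^2$ to be a small multiple of the minimum in (ii), and apply \eqref{eq:member}.

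\medskip\noindent\emph{Part (i).} Use a single such cell with $\sigma^2=L(2)$. Under $\Pb_1$ it is always active, with a fixed order. Then $\|u\|^2\asymp a^2$ and $\mathcal D\lesssim Ma^2$. Take $a^2$ to be a small multiple of $L(2)^{2\theta}\min\{1,t/M\}$.

\medskip\noindent\emph{Part (iii).} Each active cell hides a direction of small variance that carries the signal. Hidden-direction constructions of this type come from \citet{DKS17,DKS19}. Let $\Delta_0$ be the minimum in (iii), and let $\varepsilon\le\frac1{100}$ be a small absolute constant. Set
\begin{gather*}
T=8t,\qquad r=\Big\lfloor\frac k{104t}\Big\rfloor,\qquad d=12r,\qquad p=\frac{\varepsilon Td}{2N},\qquad \sigma^2=\frac{\tau N}{6d},\\
\eta^2=\frac14\min\Big\{1,\frac{\sqrt{kt}}{M\Delta_0}\Big\},\qquad a^2=\frac{c_1\Delta_0}p .
\end{gather*}
Then $k/3\le Td\le T(d+1)\le k$. Hence $p\le\frac12$, and $a\le1$ if $c_1$ is small. Since $M\Delta_0\le k$, we also have $\eta^2\ge\frac14\sqrt{t/k}\gtrsim r^{-1/2}$.

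Each cell has dimension $d+1$. We describe laws on $\R^d$ and map them into the cell by $x\mapsto\sigma(1,\bar x)$, where $\bar x$ is the projection of $x$ onto the ball of radius $\sqrt{5d}$. The image has norm at most one, and the map cannot increase $\mathsf k$.

An inactive cell carries $N(0,\Id_d)$. An active cell draws a uniform unit vector $v$ and carries
\[
x=zv+g,\qquad z=\eta(\zeta+a/3).
\]
Here $g$ is standard Gaussian on $v^\perp$, conditioned on $\|g\|^2\le4d$. By Chebyshev's inequality, this event has probability at least $1-\frac1{4d}$. The variable $\zeta\in[-1,1]$ is independent of $g$, with density $(1-a\zeta)/2$ under $P_j$ and $(1+a\zeta)/2$ under $Q_j$. Thus $|z|\le1$ and $\bar x=x$. The mean of $z$ is $0$ under $P_j$ and $\mu=2a\eta/3$ under $Q_j$.

In an active cell, $u=-a\zeta$ is linear in $(1,x)$, and $\zeta$ is uniform under $(P_j+Q_j)/2$. So $c_1\Delta_0/12\le\|u\|^2\le c_1\Delta_0/3$ when at least $T/4$ cells are active. The second-moment matrix of $(1,z)$ has determinant $\eta^2/3$ and trace at most $2$. Those of $g$ on $v^\perp$, and of $\bar x$ in an inactive cell, are scalar matrices with entry in $[\frac12,1]$. (Use $\E[U\one\{U\le A\}]\ge\E U-\E U^2/A$ for the squared norm $U$.) Since $p\sigma^2/T=\varepsilon\tau/12$, we may take $\overline\lambda=\tau$ and $\underline\lambda=\varepsilon\tau\eta^2/72$. The definitions of $\Delta_0$ and $\eta$ give $\Delta_0\le(4\tau\eta^2)^{2\theta}$. So for $c_1$ small, \eqref{eq:member} applies with $\Delta=c_1\Delta_0/12$.

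It remains to bound $\mathsf k$. Let $\mathcal L_v$ be the density of $P_j$, or of $Q_j$, with respect to $N(0,\Id_d)$. Let $v'$ be an independent copy of $v$, and $\varrho=\ip v{v'}$. Discarding the two constraints on $g$ costs a factor $(1-\frac1{4d})^{-2}\le e^{1/d}$. With $z,z'$ independent copies, the bivariate normal density gives
\begin{align*}
\E_0[\mathcal L_v\mathcal L_{v'}]&\le\frac{e^{1/d}}{\sqrt{1-\varrho^2}}\,\E\exp\Big(\frac{2\varrho zz'-\varrho^2(z^2+z'^2)}{2(1-\varrho^2)}\Big)\\
&\le\frac{e^{1/d}}{\sqrt{1-\varrho^2}}\,\E e^{\varrho zz'}\le\frac{e^{1/d+\varrho(\E z)^2}}{(1-\varrho^2)^{3/2}} .
\end{align*}
We used $z^2+z'^2\ge2\varrho zz'$, then $e^y\le1+y+y^2$ for $|y|\le1$, and $e^{\varrho^2}\le(1-\varrho^2)^{-1}$. With $\nu=n_1+n_2$, the second moment of $d\mathbb Q_1/d\mathbb Q_0$ is therefore at most
\[
e^{\nu/d}\,\E\big[(1-\varrho^2)^{-3\nu/2}e^{n_2\mu^2\varrho}\big].
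\]
In dimension $d$, the overlap $\varrho$ has density $\mathsf c_d(1-\varrho^2)^{(d-3)/2}$ and satisfies $\E e^{y\varrho}\le e^{y^2/(2d)}$. The constants $\mathsf c_d$ increase with $d$, and $\mathsf c_{d+2}/\mathsf c_d=d/(d-1)$. Hence $\mathsf c_d/\mathsf c_{d'}\le(d-1)/(d'-1)$ for $2\le d'\le d$.

If $\nu\le r$, the factor $(1-\varrho^2)^{-3\nu/2}$ lowers the dimension to $d'=d-3\nu\ge1+d/2$. We obtain
\[
\mathsf k\le\frac\nu d+\log\frac{d-1}{d'-1}+\frac{n_2^2\mu^4}{2d'}\le\frac{7\nu+n_2^2a^4\eta^4}d .
\]
If $\nu>r$, we use $\mathcal L_v\le5/\eta$, which gives $\mathsf k\le\nu\log(5/\eta)$. The count $\nu$ is binomial with mean at most $\varepsilon d$, so
\[
\E[\nu\one\{\nu>r\}]\le\varepsilon d\,(\varepsilon d)^r/r!\le\varepsilon d\,3^{-r}.
\]
Since $\eta^2\gtrsim r^{-1/2}$, this case contributes $O(\varepsilon)$ to $\E\mathsf k$. Finally, $\E n_2^2\le(Mp/T)^2+\varepsilon d$. By \eqref{eq:tensor}, with absolute constants,
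\[
\mathcal D\lesssim\varepsilon T+\frac{(Mpa^2\eta^2)^2}{Td}\lesssim(\varepsilon+c_1^2)\,t .
\]
Choosing first $\varepsilon$ and then $c_1$ small proves (iii).\qed

\medskip
To obtain $\lambda_i\asymp i^{-\beta}$ when $L(i)=i^{-\beta}$, replace $\delta_0$ by a symmetric law with mass proportional to $i^{-\beta}$ at $\pm e_i$, where the $e_i$ are orthonormal and orthogonal to $H$. Then multiply all vectors by a small constant. The operator $\Sigma_R$ acquires a direct summand with eigenvalues $\asymp i^{-\beta}$, and only the constants in the proof change.

\subsection{Proof of Theorem~\ref{thm:poly}}

For $x>0$, put $V(x)=\sqrt{xt}/M$ and $G(x)=(x^{-\beta}V(x))^{2\theta/(2\theta+1)}$. The function $G$ is decreasing, and it is a weighted geometric mean of $V(x)$ and $x^{-2\theta\beta}$. These three functions agree at $k_1=(M/\sqrt t)^{2/(4\theta\beta+1)}$. Let $k_2=N^{1/\beta}$, and let $k_3$ solve $G(k_3)=k_3/N$. With $k_*=k_2\vee k_3$ and $\bar k=k_1\wedge k_*$, a direct computation gives
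\[
\Psi(t)=\frac tM+G(k_1)+\min\{G(k_2),G(k_3)\}\asymp\frac tM+G(\bar k).
\]

\emph{Upper bound.} Since $\Delta^*\le1$, we may assume $M\ge Ct$. Take $k=\lceil\bar k\vee t\rceil$ and $\tau=\max\{2^\beta,(\beta-1)^{-1}\}k^{-\beta}$, so that $\sum_{i>k}\lambda_i\le k\tau$. We bound the terms of \eqref{eq:cond2}. The middle one is $\lesssim G(k)\le G(\bar k)$. If $\bar k\le t$, the other two are at most $t/M$.

Otherwise $k\le2\bar k$, and $V(k)\lesssim V(\bar k)\le G(\bar k)$ because $\bar k\le k_1$. If $\bar k\le k_2$, then $N\tau\ge1$ and the last term vanishes. If not, then $\bar k\le k_3$ and $k/N\le2G(\bar k)$. Now apply Theorems~\ref{thm:level} and \ref{thm:power}.

\emph{Lower bound.} Theorem~\ref{thm:lower}(i) gives $\min\{1,t/M\}$, so we may assume $t\le M$. If $k_1<16t$, then $G(k_1)=V(k_1)\le4t/M$. Otherwise part (ii) with $k=\lceil k_1\rceil$ gives $\Delta^*\gtrsim G(k_1)$.

It remains to treat $G(k_*)$. It is at most $G(k_1)$ if $k_*\ge k_1$, and at most $k_3/N\le104t/M$ if $k_*\le104t$. Suppose then that $104t<k_*<k_1$. We have $k_3=NG(k_3)\le N$ because $t\le M$, so $k_*\le N$. Apply part (iii) with $k=\lceil k_*\rceil$. Here $\tau=k^{-\beta}$, since $k\ge k_2$. Moreover $k_*/N\ge G(k_*)$ since $k_*\ge k_3$, and $k_*^{-2\theta\beta}\ge G(k_*)$ since $k_*\le k_1$. Hence $\Delta^*\gtrsim G(k_*)$.\qed

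\subsection{Proof of Theorem~\ref{thm:exp}}

For the upper bound, again assume $M\ge Ct$. Take $\tau=M^{-1/(2\theta)}$ and $k=t+\lceil A\log M\rceil$, with $A=A(\theta,\beta)$ so large that $\sum_{i>k}e^{-\beta i}\le\tau$. Since $\tau^{2\theta}\le\sqrt{kt}/M$, the middle term of \eqref{eq:cond2} is at most the first. The last term vanishes if $\theta\ge\frac12$, and it is always $\lesssim t/M+(\log M)/N$. This gives $\Psi_{\exp}(t)$.

For the lower bound, let $k=\lfloor a_0\log M\rfloor$ with $a_0=\min\{1,1/\beta,1/(4\theta\beta)\}$. If $k<104t$, then $\Psi_{\exp}(t)\lesssim t/M$, and Theorem~\ref{thm:lower}(i) suffices. Otherwise
\[
(L(k)\wedge k^{-1})^{2\theta}\gtrsim M^{-1/2}\gtrsim\sqrt{kt}/M,
\]
so part (ii) gives $\sqrt{t\log M}/M$. In part (iii) we have $\tau=1/N$. For $\theta<\frac12$, both $N^{-2\theta}$ and $N^{-4\theta/(2\theta+1)}$ are $\gtrsim(\log N)/N$. So part (iii) gives $k/N\asymp(\log M)/N$.\qed

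\subsection{Proof of Theorem~\ref{thm:level}}

Fix a selection and condition on the whitening sample. By Lemma~\ref{lem:compare}, (T1) has probability at most $4e^{-s}$.

The $Z_j$ are independent and symmetric. For $j>J$ we may therefore replace $Z_j$ by $\sigma_jZ_j$, with independent uniform signs $\sigma_j$, and condition on all the $Z_j$. Apply Sauer's lemma to the sets $\{\ip g\cdot>0\}$ and $\{\ip g\cdot<0\}$. As $g$ ranges over a space of dimension at most $J$, the vector $(\mathrm{sign}\ip g{Z_j})_{j>J}$ takes at most $(200e)^{2J}\le e^{13J}$ values. For each value, Hoeffding's inequality bounds the probability of at least $140J$ positive products by $e^{-16J}$. So (T2) has probability at most $e^{-3J}\le e^{-s}$.

A union bound over selections gives $5e^{3t-s}\le e^{-t}$.\qed

\subsection{Proof of Theorem~\ref{thm:power}}\label{sec:proofpower}

In this proof, $\lesssim$ hides absolute constants that do not depend on $C_0$ or $C$.

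\emph{Step 1: the features under $P$.} Let $\Pi$ project onto the span of $R\phi$ and the $k$ leading eigenvectors of $\Sigma_R$. Since $P\le2R$, we have $P\|(\Id-\Pi)\phi\|^2\le2\sum_{i>k}\lambda_i\le2k\tau$. So Lemma~\ref{lem:lev} applies with $D\le3k$, and gives
\[
nP\|\xi\|^2\le nP(b\wedge1)\le288k .
\]
Next apply Lemma~\ref{lem:white} conditionally on $(X_i)_{i\in I}$. Outside an event of probability $4e^{3t-s}$, every selection satisfies the last display and admits $v_P:\X\to[0,1]$ with
\begin{equation}\label{eq:vP}
P(1-v_P)\lesssim t/N,\qquad \|P[v_P\,\psi\otimes\psi]\|_{\hs}\lesssim\sqrt k/N .
\end{equation}
Markov's inequality gives $P(E)\lesssim k/(N\ell)$. If $\ell=1$ and $N\tau\ge1$, then $b\le2/\gamma\le1$ and $E$ is empty. In all cases, by \eqref{eq:cond},
\begin{equation}\label{eq:PE}
P(E)\lesssim\frac{\sqrt{kt}}M+\frac kN\one\{N\tau<1\}\le\frac{\|u\|^2}C .
\end{equation}

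\emph{Step 2: a good selection.} By the spectral theorem, $u_\lambda=\mathfrak If_0$ for some $f_0\in\h$ with $\|f_0\|^2\le\|u\|^2/\lambda$. Put $f=(f_0,-Rf_0)$. Then $f(x)=u_\lambda(x)$ for $R$-almost all $x$, and
\[
\|f\|^2\le2\|u\|^2/\lambda,\qquad Pf^2+Qf^2\le2\|u\|^2 .
\]
Call a whitening block bad if the average of $f^2$ over it exceeds $200\|u\|^2$. This has probability at most $\frac1{100}$. So $t$ or more of $2t$ blocks are bad with probability at most $4^t100^{-t}\le e^{-3t}$. Outside an event of probability $2e^{-3t}$, some selection has no bad block.

We condition on a whitening sample outside both exceptional events, and fix such a selection. The vector $\tilde f=S_1^{1/2}S_0^{1/2}f$ satisfies $\ip{\tilde f}{\psi(x)}=f(x)\one_{E^c}(x)$ and
\begin{equation}\label{eq:ft}
\|\tilde f\|^2\le\gamma\|f\|^2+\sum_{i\in I\cup I'}f(X_i)^2\le50N(1+\tau/\lambda)\|u\|^2 .
\end{equation}

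\emph{Step 3: the features under $Q$.} Suppose that $\E F_r(Y)>9\E F_r(X')+192s$ for some $r$. Then (T1) holds with probability at least $1-2e^{-s}$, by Lemma~\ref{lem:compare}. So assume the reverse inequality for both values of $r$.

For $r=1$ it reads $Q(E)\le9P(E)+192s/m$. With \eqref{eq:PE} and \eqref{eq:cond}, this gives $R(E)\le\|u\|^2/4$ when $C$ is large.

For $r=2$, Lemma~\ref{lem:flow}(ii) and \eqref{eq:vP} give $\E F_2(X')\lesssim t$, and hence $\E F_2(Y)\lesssim t$. By Lemma~\ref{lem:flow}(i) and (iii), there is $v_Q:\X\to[0,1]$ with
\begin{equation}\label{eq:vQ}
Q(1-v_Q)\lesssim t/M,\qquad\|Q[v_Q\,\psi\otimes\psi]\|_{\hs}\lesssim\sqrt k/N .
\end{equation}

\emph{Step 4: rule (T2).} Let $Z$ be distributed as $Z_1$. Form $Z^\circ$ from $Z$ by keeping each term $\psi(X_i')$ with probability $v_P(X_i')$ and each term $\psi(Y_i)$ with probability $v_Q(Y_i)$, independently. By \eqref{eq:vP} and \eqref{eq:vQ},
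\[
\Pb(Z\ne Z^\circ)\lesssim qt/M\le1/C_0 .
\]
Fix $C_0$ so that this probability is at most $\frac1{200}$. The covariance operator $\Gamma$ of $Z^\circ$ satisfies
\[
0\preceq\Gamma\preceq qP[v_P\,\psi\otimes\psi]+qQ[v_Q\,\psi\otimes\psi],\qquad\text{so}\qquad\|\Gamma\|_{\hs}\lesssim q\sqrt k/N .
\]
Since $P-Q=2uR$ and $|u|\le1$,
\[
(P-Q)(f\one_{E^c})\ge2\big(\|u\|^2-R(E)-\|u\|\,\|u-u_\lambda\|\big)\ge\|u\|^2 .
\]
Put $f^*=2\tilde f/(q\|u\|^2)$. Then $\ip{f^*}Z$ has mean at least $2$ and variance at most $8/(q\|u\|^2)$. As $q\gtrsim M/J$, this variance is $\lesssim C_0/C$. By \eqref{eq:ft} and \eqref{eq:cond},
\[
\|f^*\|^2\|\Gamma\|_{\hs}\lesssim\frac{(1+\tau/\lambda)\sqrt k}{q\|u\|^2}\lesssim\frac{\sqrt{C_0J}}C .
\]
For $C$ large, Chebyshev's inequality shows that Lemma~\ref{lem:span} applies to $f^*$. So with probability at least $1-e^{-J/400}$, the span of $Z_1,\dots,Z_J$ contains a vector $g$ with $\Pb(\ip gZ>0)\ge0.8$. Given such a $g$, Hoeffding's inequality shows that (T2) fails with probability at most $e^{-4J}$.

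Since $J\ge400s$, the Type-II error is at most $6e^{-3t}+2e^{-6t}\le e^{-t}$.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

(i) The level is at most $\sum e^{-t_{Kij}}\le e^{-t}$. We may assume that $t'/M$ is below a small constant, since otherwise the class is empty. Let $(k,\tau)$ be the parameters chosen for $t'$ in the proof of Theorem~\ref{thm:poly} or \ref{thm:exp}. As $\sum_i\lambda_i\le1$, we may replace $\tau$ by $\tau\wedge1$. In both cases $k\ge t'$ and $\log(k/\tau)\lesssim\log(3M)$.

Round $k$ up to $2^i$ and $\tau$ up to $2^{-j}$. Then $t_{Kij}\lesssim t'$, so this triple is used, and $k\le2^i\vee t_{Kij}\lesssim k$. The condition on the eigenvalues still holds, and the right side of \eqref{eq:cond2} is at most a constant times its value at $(k,\tau,t')$. Theorem~\ref{thm:power} now applies.

(ii) If $t\ge t_0:=\log\log M$, this follows from the lower bound proved for Theorem~\ref{thm:poly}. Otherwise we mix over scales, following \citet{Ingster}. Let $(e_i)$ be the standard basis of $\ell^2$. Let $P$ give mass $p_i=c_\beta i^{-\beta}$ to each of $e_{2i-1}$ and $e_{2i}$, and the remaining mass to $0$. Take $c_\beta$ so small that $P(\{0\})\ge\frac12$ and $2p_i\le(2i)^{-\beta}$.

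There are $\asymp\log M$ powers of two, $k$, such that $\sqrt{kt_0}/M=k^{-2\theta\beta}$ for some $\theta\in[\frac12,1]$. For such a $k$, let $Q$ change the two masses $p_i$ to $p_i(1\pm a\sigma_i)$ for $k<i\le2k$. Here the $\sigma_i$ are independent uniform signs, and $a^2k^{1-\beta}=c_1k^{-2\theta\beta}$, so that $a^2\le c_1$. Then $\lambda_i\le i^{-\beta}$ and
\[
\|u\|^2\asymp c_1k^{-2\theta\beta}\asymp c_1\Psi(t+t_0).
\]
We have $u=\ip h\cdot$ with $h$ supported on the perturbed coordinates. The operator $A=R[x\otimes x]$ is diagonal, and $\Sigma_R\succeq A/2$. Since $0\le2\theta-1\le1$, operator monotonicity gives
\[
\|\T^{-\theta}u\|^2=\|\Sigma_R^{1/2-\theta}h\|^2\le2\|A^{1/2-\theta}h\|^2\lesssim k^{2\theta\beta}\|u\|^2\lesssim c_1 .
\]
So the source condition holds for $c_1$ small.

The likelihood ratios $\mathcal L_k$, averaged over the signs, satisfy $\E_0\mathcal L_k\mathcal L_{k'}=1$ for $k\ne k'$. For $c_1$ small,
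\[
\E_0\mathcal L_k^2\le\exp\Big(2M^2a^4\sum_{k<i\le2k}p_i^2\Big)\le e^{t_0/2}.
\]
The uniform mixture over $k$ therefore has $\chi^2$-divergence $O((\log M)^{-1/2})$ from the null. For $M$ large, this rules out a test with both errors at most $\frac14$.\qed

\appendix
\section{Technical results}

All Hilbert spaces below are separable. We use symmetrization, the contraction principle and the bounded differences inequality in their standard forms \citep{BLM}.

\begin{lemma}\label{lem:compare}
Let $F$ be $F_1$ or $F_2$, for a fixed set $E$ and a fixed weight $w$ with values in $[0,1]$. The event $F(Y)>3F(X')+48s$ has probability at most $2e^{-s}$ if $P=Q$. It has probability at least $1-2e^{-s}$ if $\E F(Y)>9\E F(X')+192s$.
\end{lemma}

\begin{proof}
Let $F^{(i)}$ be the infimum of $F$ over its $i$th argument. Then $0\le F-F^{(i)}\le1$ and $\sum_i(F-F^{(i)})\le2F$. This is clear for $F_1$. For $F_2$, delete from an optimal flow the part that passes through vertex $i$. Each such part is at most one, and the parts sum to $2F_2$.

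For a nonnegative function of independent variables with these two properties, \citet{MR} show that each of $\Pb(F\ge\E F+x)$ and $\Pb(F\le\E F-x)$ is at most $\exp(-x^2/(4\E F+4x))$. Take $x=\frac12\E F+12s$. Each of the inequalities
\[
\tfrac12\E F-12s\le F\le\tfrac32\E F+12s
\]
then fails with probability at most $e^{-s}$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $w\ge0$ be bounded, measurable and symmetric on $\X^2$. Let $\mu$ be a probability measure, and let $m\ge1$.
\begin{itemize}
\item[(i)] There is $v:\X\to(0,1]$ with $v=1/(1+d)$, where $d(x)=m\,\mu[w(x,\cdot)v]$. It satisfies
\[
\Phi:=m\,\mu(1-v)=m^2\iint w(x,y)v(x)v(y)\,d\mu(x)\,d\mu(y).
\]
\end{itemize}
Suppose also that $w\le1$, and that the arguments of $F_2$ in \eqref{eq:flow} are i.i.d.\ with law $\mu$.
\begin{itemize}
\item[(ii)] For every $v':\X\to[0,1]$, we have $\E F_2\le2m\,\mu(1-v')+m^2\iint w(x,y)v'(x)v'(y)\,d\mu(x)\,d\mu(y)$.
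\item[(iii)] $\E F_2\ge\Phi/3$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is a scaling of Sinkhorn type. Let $A=m\sup w$. On bounded nonnegative measurable functions, the map that sends $h$ to $x\mapsto\log(1+m\,\mu[w(x,\cdot)e^{-h}])$ is a contraction in the supremum norm, with constant $A/(1+A)$. Take $v=e^{-h}$ at its fixed point. The identity follows from $1-v=vd$.

(ii) Write $y_j=x_{m+j}$. Every feasible $\pi$ satisfies
\[
\pi_{ij}\le\pi_{ij}(1-v'(x_i))+\pi_{ij}(1-v'(y_j))+w(x_i,y_j)v'(x_i)v'(y_j).
\]
Sum over $i,j$, use the row and column constraints, and take expectations.

(iii) Put $\pi^0_{ij}=w(x_i,y_j)v(x_i)v(y_j)$ and
\[
\pi_{ij}=\pi^0_{ij}\Big/\Big(1+\sum_{j'\ne j}\pi^0_{ij'}+\sum_{i'\ne i}\pi^0_{i'j}\Big).
\]
Since $\pi^0_{ij}\le1$, the denominator is at least the $i$th row sum and at least the $j$th column sum of $\pi^0$. So $\pi$ is feasible. Given $(x_i,y_j)$, the denominator has mean at most $3$, because $vd\le1$. Jensen's inequality gives $\E\sum\pi_{ij}\ge\Phi/3$.
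\end{proof}

\begin{lemma}\label{lem:lev}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$, and let $\gamma,s>0$. Put $G_j=\sum_{i\le j}\phi(X_i)\otimes\phi(X_i)$ and $b_j=\ip\phi{(\gamma\Id+G_j)^{-1}\phi}$. Let $\Pi$ be an orthogonal projection of rank $r$, and let $D=r+nP\|(\Id-\Pi)\phi\|^2/\gamma$. With probability at least $1-3e^{-s}$,
\[
nP(b_n\wedge1)\le32(D+s).
\]
\end{lemma}

\begin{proof}
We combine a forward and a backward martingale, as in \citet{Aden}. Let $h_j\in[0,1]$ be adapted, with conditional means $p_j$. The conditional means of $e^{h_j}$ and $e^{-h_j}$ are at most $e^{2p_j}$ and $e^{-p_j/2}$. So each of
\begin{equation}\label{eq:chernoff}
\sum h_j\le2\sum p_j+s,\qquad\sum p_j\le2\sum h_j+2s
\end{equation}
holds with probability at least $1-e^{-s}$. We apply this, for $n/2<j\le n$, to
\[
h_j=\ip{\phi(X_j)}{(\gamma\Id+G_j)^{-1}\phi(X_j)}=\frac{b_{j-1}(X_j)}{1+b_{j-1}(X_j)} .
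\]
Given $X_1,\dots,X_{j-1}$, the mean of $h_j$ is at least $\frac12P(b_n\wedge1)$, since $b_{j-1}\ge b_n$.

Now reverse time, and condition on $X_{j+1},\dots,X_n$ and on the multiset $\{X_1,\dots,X_j\}$. Let $\chi(x)=x/(x+\gamma)$. By exchangeability, the conditional mean of $h_j$ is $\Tr\chi(G_j)/j\le\Tr\chi(G_n)/j$. Since $\sum_{n/2<j\le n}1/j\le1$, the two parts of \eqref{eq:chernoff} give
\[
\tfrac n4P(b_n\wedge1)\le4\Tr\chi(G_n)+4s .
\]
The Gram matrix of the $\phi(X_i)$ is the sum of a matrix of rank at most $r$ and the Gram matrix of the $(\Id-\Pi)\phi(X_i)$. By Weyl's inequality and the concavity of $\chi$,
\[
\Tr\chi(G_n)\le r+\sum_i\chi\big(\|(\Id-\Pi)\phi(X_i)\|^2\big).
\]
A third use of \eqref{eq:chernoff} bounds the right side by $2D+s$.
\end{proof}

\begin{lemma}\label{lem:white}
Let $\xi$ be a Hilbert-valued map with $\|\xi\|\le1$ and $nP\|\xi\|^2\le\kappa$. Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$. Put $S=\Id+\sum_i\xi(X_i)\otimes\xi(X_i)$ and $\psi=S^{-1/2}\xi$. With probability at least $1-e^{-s}$, there is $v:\X\to[0,1]$ with
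\[
nP(1-v)\le81s,\qquad\|nP[v\,\psi\otimes\psi]\|_{\hs}^2\le81\kappa .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the functions $g=\ip\xi{A\xi}\wedge1$ with $A\succeq0$, $\|A\|_{\hs}\le s/\sqrt\kappa$ and $nPg\le9s$. Let $W=\sup_{g\in\mathcal F}\sum_i(Pg-g(X_i))$. Symmetrization and contraction give
\[
\E W\le2(s/\sqrt\kappa)(nP\|\xi\|^4)^{1/2}\le2s .
\]
For a separable class of $[0,1]$-valued functions, the inequality of \citet{Bousquet} states that
\[
W\le\E W+\sqrt{2s\big(n\sup\nolimits_g\mathrm{Var}(g)+2\E W\big)}+s/3
\]
with probability at least $1-e^{-s}$. Here the right side is less than $8s$. We work on this event.

Apply Lemma~\ref{lem:flow}(i) with $\mu=P$, $m=n$ and $w(x,y)=(s/\kappa)\ip{\psi(x)}{\psi(y)}^2$. Put $\Lambda=nP[v\,\psi\otimes\psi]$. Then
\[
\Phi=nP(1-v)=(s/\kappa)\|\Lambda\|^2_{\hs},
\]
so it suffices to show that $\Phi\le81s$. We have $d=\ip\xi{A\xi}$ with $A=(s/\kappa)S^{-1/2}\Lambda S^{-1/2}$. Since $S\succeq\Id$ and $\sum_i\psi(X_i)\otimes\psi(X_i)\preceq\Id$,
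\[
\|A\|_{\hs}\le\sqrt{s\Phi/\kappa},\qquad\sum_id(X_i)\le(s/\kappa)\Tr\Lambda\le s .
\]
Also $nP(d\wedge1)\ge nP[d/(1+d)]=\Phi$.

Suppose that $\Phi>81s$. Choose $c\in(0,1)$ so that $g=(cd)\wedge1$ has $nPg=9s$. From $g\ge c(d\wedge1)$ we get $c\le9s/\Phi$. So $\|cA\|_{\hs}\le s/\sqrt\kappa$, and $g\in\mathcal F$. Then $\sum_ig(X_i)>9s-8s=s$, which contradicts $g\le d$.
\end{proof}

\begin{lemma}\label{lem:span}
Let $Z,Z^\circ$ be bounded random elements of a Hilbert space, defined on a probability space $\Omega$. Let $\Gamma$ be the covariance operator of $Z^\circ$. Suppose that, for some vector $f$,
\[
\Pb(Z\ne Z^\circ)\le\frac1{200},\qquad\Pb(\ip fZ<1)\le\frac1{200},\qquad\|f\|^2\|\Gamma\|_{\hs}\le\frac{\sqrt J}{20000}.
\]
Let $V$ be the span of $J$ independent copies of $Z$. With probability at least $1-e^{-J/400}$, some $g\in V$ has $\Pb(\ip gZ>0)\ge0.8$.
\end{lemma}

\begin{proof}
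Let $(Z_j,Z_j^\circ)$ be the independent copies, and let $\bar z=\E Z^\circ$.

\emph{Case 1: $\|\bar z\|^2>100\|\Gamma\|_{\hs}$.} The variable $\ip{Z^\circ}{Z_1^\circ}$ has mean $\|\bar z\|^2$ and variance
\[
2\ip{\bar z}{\Gamma\bar z}+\|\Gamma\|_{\hs}^2\le0.03\|\bar z\|^4 .
\]
So $\Pb(\ip Z{Z_1}\le0)\le0.04$. By Markov's inequality, each $Z_j$ independently fails to be a valid choice of $g$ with probability at most $\frac15$. All of them fail with probability at most $5^{-J}$.

\emph{Case 2: $\|\bar z\|^2\le100\|\Gamma\|_{\hs}$.} Let $\Omega_0=\{Z=Z^\circ,\ \ip fZ\ge1\}$, so that $\Pb(\Omega_0)\ge0.99$. Let $W=Z\one_{\Omega_0}$, with corresponding copies $W_j\in V$. Then
\[
h:=(\E\ip W{W_1}^2)^{1/2}\le\|\Gamma+\bar z\otimes\bar z\|_{\hs}\le101\|\Gamma\|_{\hs}.
\]
Let $\mathcal Y=\{y\in L^2(\Omega):0\le y\le10\cdot\one_{\Omega_0},\ \E y=1\}$, which is convex and weakly compact. For $y\in\mathcal Y$ put $g_y=\E[yW]$. Since $\ip f{g_y}\ge1$, we have $\|g_y\|^2\ge\varrho:=\|f\|^{-2}$.

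Let $\chi(x)=\min\{1,|x|/\varrho\}$ and
\[
U=\sup_{y\in\mathcal Y}\Big[\E\chi(\ip{g_y}W)-\frac1J\sum_j\chi(\ip{g_y}{W_j})\Big].
\]
As $\E y^2\le10$, we have $\ip{g_y}x\le(10\,\E\ip Wx^2)^{1/2}$ for every fixed $x$. Symmetrization and contraction, with independent signs $\sigma_j$, therefore give
\[
\E U\le\frac2{\varrho J}\,\E\sup_y\Big\langle g_y,\sum_j\sigma_jW_j\Big\rangle\le\frac{2\sqrt{10}\,h}{\varrho\sqrt J}\le0.04 .
\]
By the bounded differences inequality, $U\le0.08$ with probability at least $1-e^{-J/400}$. On this event,
\begin{equation}\label{eq:perp}
g_y\perp V\quad\Longrightarrow\quad\Pb(|\ip{g_y}W|\ge\varrho)\le0.08 .
\end{equation}

Suppose now that no $g\in V$ has the required property. We claim that every $\Omega_1\subset\Omega_0$ with $\Pb(\Omega_1)\ge0.9$ supports some $y\in\mathcal Y$ with $g_y\perp V$. If not, project the vectors $g_y$, for $y$ supported on $\Omega_1$, onto $V$. They form a compact convex set that misses $0$. So some $g\in V$ has $\ip g{g_y}>0$ for all these $y$. But $\Omega_2=\Omega_1\cap\{\ip gZ\le0\}$ has probability at least $0.1$, and $y=\one_{\Omega_2}/\Pb(\Omega_2)$ gives $\ip g{g_y}\le0$. This proves the claim.

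In particular, the closed convex set $\{g_y:y\in\mathcal Y,\ g_y\perp V\}$ is nonempty. Let $g_*$ be its element of least norm. Every $g_y$ in the set then satisfies
\[
\ip{g_*}{g_y}\ge\|g_*\|^2\ge\varrho .
\]
By \eqref{eq:perp}, the event $\Omega_1=\Omega_0\cap\{|\ip{g_*}W|<\varrho\}$ has probability at least $0.91$. The claim provides $y$ supported on $\Omega_1$ with $g_y\perp V$. For this $y$ we have $\ip{g_*}{g_y}=\E[y\ip{g_*}W]<\varrho$, a contradiction.
\end{proof}

\end{document}
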